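# Horizon Exponents for Error Propagation in Dynamic Programming: From Ridge Regression to Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the error of kernel-based backward induction for American options depends on the number $T$ of exercise dates. We work in the framework of Della Vecchia and Filipović (2025), with $n$ sampled states per date and a source condition of order $\beta\in(0,1]$. For their ridge regression algorithm, we show that the best regularization gives a worst-case squared error of exact order $T^{1+\beta/2}n^{-\beta}$, once $n$ is polynomially large in $T$. A single option forces this error for every regularization schedule. Replacing ridge regression by one pass of averaged stochastic gradient descent over the same data lowers the error to $Tn^{-\beta}$. No procedure that accesses the dynamics only at the sampled states can improve on this by more than a factor of order $\log T$. The gap between the two algorithms is caused by a finite-sample bias of ridge regression, which is harmless in one regression but accumulates backward in time.

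## 1 Introduction and Related Work

Dynamic programming reduces a stochastic control problem in discrete time to a backward recursion for its value function. In high dimension, each step of the recursion is approximated by simulation and regression, and its output supplies the labels for the next step. American option pricing is a standard application (Longstaff and Schwartz, 2001; Tsitsiklis and Van Roy, 2001). There the number of dates is often large, so the dependence of the error on the horizon matters as much as its dependence on the sample size.

Della Vecchia and Filipović (2025) study this question for KRR-DP, an algorithm that combines kernel ridge regression (KRR) on $n$ sampled states with $M$ Monte Carlo draws shared by those states. For American options with interest rate $r$, they bound the squared error by a multiple of
$$\sum_{t<T}e^{-2rt}\,n^{-\beta/(\beta+1)}.\tag{1}$$
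Their error decomposition loses a constant factor at each date, so the multiple may depend on $T$.

Two improvements follow from known results. Adding norms instead of squared norms makes the dependence on $T$ at most quadratic. Moreover, shared draws make the labels noiseless, and noiseless regression has rate $n^{-\beta}$ (Zhang, 2003; Jun et al., 2019; Berthier et al., 2020). Together these give $T^2n^{-\beta}$, provided all the random regression targets satisfy a uniform source condition. Such a modular argument treats alike all regression methods with the same excess risk. We show that these methods can propagate errors at different rates.

For exact orthogonal projections, Tsitsiklis and Van Roy (2001) proved that approximation errors add in squares. Finite-sample analyses of regression Monte Carlo often have constants exponential in $T$ (Egloff, 2005; Bayer et al., 2018). Multerer et al. (2026) obtain linear growth of the unsquared pricing error for a low-rank kernel method. In reinforcement learning, Duan et al. (2021) give minimax rates for kernel temporal differences with noisy transitions, and van der Laan and Kallus (2025) analyze fitted evaluation without Bellman completeness. Xi and Xie (2026) show that the last greedy policy of fitted Q-iteration is suboptimal in the horizon. Their example uses a finite function class and a cycle sustained by reused noisy data. Our lower bounds hold with fresh samples from the law of the state and exact expectations.

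Ridge regression and stochastic gradient descent (SGD) have been compared on a single regression by Zou et al. (2021) and Wu et al. (2025). The bias caused by inverting an empirical covariance is known to limit the averaging of parallel estimators (Zhang et al., 2015; Dereziński et al., 2021). We determine its cost when estimators are composed.

**Contributions.** First, we find the exact worst-case order $T^{1+\beta/2}n^{-\beta}$ of KRR-DP (Theorems 1 and 2). Second, we show that averaged SGD attains $Tn^{-\beta}$, and that this is optimal up to a factor of order $\log T$ (Theorems 1 and 3). The upper bounds require a source condition only on the true value functions, and their Monte Carlo term does not grow with $T$. Third, we find the longest horizon that KRR-DP can handle with a common regularization parameter. Up to a logarithm it is $n^{2\beta/(2+\beta)}$, against $n^\beta$ for SGD (Corollary 1).

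**Organization.** Section 2 fixes the model and Section 3 describes the two algorithms. Section 4 gives the upper bounds and Section 5 the lower bounds. Technical proofs are in the appendices.

## 2 Setting and Optimal Stopping Model

Let $X_0,Z_1,\dots,Z_T$ be independent, and let $X_{t+1}=\pi_t(X_t,Z_{t+1})$ take values in a measurable space $\mathcal X$. Write $\mu_t$ for the law of $X_t$ and $Q_tf(x)=\mathbb Ef(\pi_t(x,Z_{t+1}))$. An American option with payoffs $C_t$ has value functions
$$V_T=C_T,\qquad V_t=\mathcal T_tV_{t+1},\qquad \mathcal T_tf=\max\{C_t,\,e^{-r}Q_tf\}.$$

**Assumption 1 (Bounded payoffs).** We have $0\le C_t\le1$ for all $t$, and $r\ge0$.

**Assumption 2 (Kernel).** The kernel $k$ is measurable, $k(x,x)\le1$, and its reproducing kernel Hilbert space $\mathcal H$ is separable.

For a probability measure $\mu$, let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2_\mu$, and let $L$ be the integral operator of $k$ on that space. Thus $0\le L\le I$. The source norm is
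$$\|f\|_\beta=\inf\{\|g\|:f=L^{\beta/2}g\}.$$
Hölder's inequality in an eigenbasis of $L$ gives
$$\|f\|_\beta\le\|f\|^{1-\beta}\|f\|_{\mathcal H}^{\beta},\qquad f\in\mathcal H.\tag{2}$$
For functions at date $t$, these norms are taken with $\mu=\mu_t$.

**Assumption 3 (Source condition).** We have $\|V_t\|_\beta\le1$ for all $t<T$.

Let $\mathcal P(T,\beta)$ be the class of pairs of an option and a kernel that satisfy Assumptions 1–3.

**Remark 1.** Della Vecchia and Filipović impose the source condition on the random regression targets. The unit ball of $\|\cdot\|_\beta$ is closed in $L^2$. Hence, if those targets stay in this ball and converge to $V_t$ as the samples grow, Assumption 3 holds.

## 3 Sample-Based Approximation of the Value Function

Fix $n,M\ge1$. All samples below are independent.

> **Algorithm 1 (Backward induction).** Set $\widehat W_T=C_T$. For $t=T-1,\dots,0$:
>
> 1. Draw $z_1,\dots,z_M$ from the law of $Z_{t+1}$ and define the target
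> $$W_t^*(x)=\max\Big\{C_t(x),\ \frac{e^{-r}}M\sum_{j=1}^M\widehat W_{t+1}(\pi_t(x,z_j))\Big\}.$$
> 2. Draw design points $x_1,\dots,x_n$ from $\mu_t$ and set $y_i=W_t^*(x_i)$.
> 3. Regress the labels on the design points. Let $\widehat W_t$ be the result clipped to $[-1,1]$.

**KRR estimator.** KRR-DP, the algorithm of Della Vecchia and Filipović, uses in step 3
$$\hat f=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda_t\|f\|_{\mathcal H}^2 .\tag{3}$$

**SGD estimator.** With $k_x=k(x,\cdot)$, SGD-DP uses instead
$$f_0=0,\qquad f_i=f_{i-1}+\tfrac13\big(y_i-f_{i-1}(x_i)\big)k_{x_i},\qquad \bar f=\frac1n\sum_{i=0}^{n-1}f_i.\tag{4}$$
This fit costs $O(n^2)$ kernel evaluations and requires no knowledge of $T$ or $\beta$.

We measure the error by
$$\mathcal E_t=\mathbb E\|\widehat W_t-V_t\|^2_{L^2_{\mu_t}}.$$
The value $M=\infty$ stands for exact expectations.

## 4 Error Analysis and Backward Propagation

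We compare each fitted function directly with $V_t$. This lets us track the coefficient of the inherited error, which is raised to the power $T$.

**Term I: Regression error.** The following inequalities require no smoothness of the target. They are proved in Appendix B.1.

**Proposition 1.** *Let $W$ be bounded and measurable, and let $\|V\|_\beta\le1$. Let $x_1,\dots,x_n$ be i.i.d. from $\mu$, with labels $y_i=W(x_i)$. The estimator (4) satisfies*
$$\mathbb E\|\bar f-V\|^2\le\|W-V\|^2+2(3/n)^\beta.\tag{5}$$
*For $\lambda\ge10/n$, the estimator (3) satisfies*
$$\mathbb E\|\hat f-V\|^2\le\Big(1+\frac{100}{(n\lambda)^2}\Big)\Big(\|W-V\|^2+2\lambda^\beta\Big).\tag{6}$$

The mean of SGD is exactly a spectral filter of $L$ applied to $W$. Such a filter removes part of the inherited error, and the removed part pays for the variance. The mean of KRR is only approximately a filter, which explains the extra factor in (6).

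**Term II: Monte Carlo error.** Let $\sigma_t^2=\mathbb E\operatorname{Var}(V_{t+1}(X_{t+1})\mid X_t)$. Appendix B.2 proves the next result. Its second part is a total variance argument, as in Azar et al. (2013).

**Proposition 2.** *For $M\ge2$,*
$$\mathbb E\|W_t^*-V_t\|^2\le e^{-2r}\Big(\mathcal E_{t+1}+\frac{\sigma_t^2}{M-1}\Big),\qquad \sum_{t<T}e^{-2r(t+1)}\sigma_t^2\le1 .$$

**Term III: Propagation error.** Composing the two propositions gives our upper bounds.

**Theorem 1 (Upper bounds).** *Consider a problem in $\mathcal P(T,\beta)$. Let $M\ge2$ and $S=\sum_{t<T}e^{-2rt}\le T$.*

*(i) SGD-DP satisfies*
$$\mathcal E_0\le2S\,(3/n)^\beta+\frac1{M-1}.$$

*(ii) KRR-DP with $\lambda_t=\lambda\ge10/n$ satisfies*
$$\mathcal E_0\le e^{100T/(n\lambda)^2}\Big(2S\lambda^\beta+\frac1{M-1}\Big).$$
*In particular, $\lambda=10\sqrt T/n$ gives*
$$\mathcal E_0\le55\,T^{1+\beta/2}n^{-\beta}+\frac3{M-1}.$$

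*Proof.* The target $W_t^*$ is independent of the design at date $t$, and clipping does not increase the distance to $V_t$. Apply Proposition 1 conditionally on $W_t^*$, and then Proposition 2. This gives
$$\mathcal E_t\le\eta\Big(e^{-2r}\mathcal E_{t+1}+\frac{e^{-2r}\sigma_t^2}{M-1}+\varepsilon\Big).$$
Here $(\eta,\varepsilon)=(1,2(3/n)^\beta)$ for SGD, and $(\eta,\varepsilon)=(1+100/(n\lambda)^2,2\lambda^\beta)$ for KRR. Iterate from $\mathcal E_T=0$ and use the bound on the sum of the variances. ∎

With the original choice $\lambda=n^{-1/(\beta+1)}$ and $M\ge n^{\beta/(\beta+1)}$, part (ii) gives (1) in expectation with an absolute constant whenever $100T\le n^{2\beta/(\beta+1)}$.

**Remark 2 (General control).** Proposition 1 does not use the stopping structure. Suppose a Bellman operator satisfies $\|\mathcal T_tf-\mathcal T_tg\|^2\le c_P\|f-g\|^2$, and its value functions are bounded by 1 and satisfy Assumption 3. With exact expectations, SGD-DP then obeys $\mathcal E_t\le c_P\mathcal E_{t+1}+2(3/n)^\beta$, with no hidden constant.

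## 5 Lower Bounds and Examples

Our main result shows that no tuning of KRR-DP improves on Theorem 1(ii).

**Theorem 2 (Exact order of KRR-DP).** *There is an absolute constant $c>0$ with the following property. For all $\beta\in(0,1]$, $T\ge32$ and $n\ge T^{5/\beta}$, there is a problem in $\mathcal P(T,\beta)$ on which KRR-DP satisfies*
$$\mathcal E_0\ge c\,T^{1+\beta/2}\,n^{-\beta}$$
*for every $M\in\{1,2,\dots,\infty\}$ and all deterministic $\lambda_0,\dots,\lambda_{T-1}>0$. The problem has $r=0$, a stationary finite Markov chain and a time-independent payoff. Every exact target $\mathcal T_t\widehat W_{t+1}$ also has source norm at most one.*

The schedule may be chosen with full knowledge of the problem. On this same problem, with $M\ge n$, SGD-DP has an error smaller by a factor of order at least $T^{\beta/2}$.

The proof is in Appendix C.1. Informally, ridge regression makes two errors at each date. Shrinkage has size $\lambda^{\beta/2}$ and adds in squares. The finite-sample bias has the smaller size $\lambda^{\beta/2}/(n\lambda)$, but it can point in the same direction at every date. The total
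$$T\lambda^\beta+\frac{T^2\lambda^\beta}{(n\lambda)^2}$$
is of smallest order at $\lambda\asymp\sqrt T/n$.

We next consider arbitrary methods. A *design-based procedure* receives $k$, $r$, all the payoffs $C_t$, all the laws $\mu_t$ and the laws of the $Z_t$. At each date it also receives $n$ independent design points $x_i\sim\mu_t$, together with the entire maps $\pi_t(x_i,\cdot)$. It may process these data in any way. This covers Algorithm 1 with any regression method and any quadrature rule.

**Theorem 3 (Minimax lower bound).** *Let $h=\lceil\log_2(6T^{1/\beta})\rceil$ and $J=\lfloor(T-1)/h\rfloor$. For every $n$ and every design-based procedure $\widehat V$,*
$$\sup_{\mathcal P(T,\beta)}\mathbb E\|\widehat V-V_0\|^2\ge\frac1{128}\min\{1,\,Jn^{-\beta}\}.$$

For fixed $\beta$ and large $T$, we have $J\asymp T/\log T$. The proof, in Appendix C.2, hides the value in the parity of $h$ consecutive transitions.

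Finally, the exponential factor in Theorem 1(ii) reflects a real instability.

**Proposition 3 (Instability).** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $\lambda>0$ and $\delta=1/(1+4n\lambda)$. Suppose that*
$$n\delta^3\ge32,\qquad 260\,\delta^{-2}\log n\le T\le n,\qquad 0\le r\le\delta^2/130.$$
*Then some problem in $\mathcal P(T,\beta)$ with interest rate $r$ gives $\mathcal E_0\ge1/100$ for KRR-DP with $\lambda_t=\lambda$ and any $M$.*

For instance, $\lambda=1/n$ achieves the rate $n^{-\beta}$ in one regression. Yet it can fail after $O(\log n)$ dates, even when the Bellman operator is a strict contraction. The example adapts the two-state counterexample of Tsitsiklis and Van Roy (1996). In theirs, the states are weighted incorrectly by the sampling scheme. In ours, they are sampled from the stationary law, and ridge regression creates the incorrect weights itself.

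**Corollary 1 (Longest horizon).** *Let $n,M\to\infty$. The worst-case error of SGD-DP over $\mathcal P(T,\beta)$ tends to zero if $T=o(n^\beta)$. That of KRR-DP, with $\lambda=10\sqrt T/n$, tends to zero if $T=o(n^{2\beta/(2+\beta)})$. Conversely, if $n\ge n_0$ and*
$$1040\,n^{2\beta/(2+\beta)}\log n\le T\le n,$$
*then KRR-DP has worst-case error at least $1/100$ for every common parameter $\lambda_t=\lambda$ and every $M$.*

In the well-specified case $\beta=1$, the two horizons are $n$ and $n^{2/3}$. Proposition 3 and Corollary 1 are proved in Appendix C.3.

## 6 Conclusions and Future Work

Without discounting, the bound (1) can be improved to $T^{1+\beta/2}n^{-\beta}$ for KRR-DP, and no further. A change of regression method gives $Tn^{-\beta}$, and both exponents of this rate are optimal. The excess risk of a regression method therefore does not determine how its errors propagate.

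Several questions remain. We have not closed the factor $\log T$ between Theorems 1 and 3, and Theorem 2 does not cover parameters selected from the data. Our examples use finite chains and kernels that depend on $n$ and $T$, so a particular model, such as geometric Brownian motion with a Gaussian kernel, may behave better. Capacity conditions and procedures that simulate whole trajectories also lie outside our lower bounds.

## A Auxiliary Lemmas

We use the setting of Proposition 1. Put $R_\lambda=\lambda(L+\lambda)^{-1}$. The population ridge objective has minimum
$$\mathcal A_\lambda:=\min_{f\in\mathcal H}\big\{\|W-f\|^2+\lambda\|f\|_{\mathcal H}^2\big\}=\langle W,R_\lambda W\rangle,$$
attained at $f_\lambda=(I-R_\lambda)W$.

The first lemma extends the Pythagorean argument of Tsitsiklis and Van Roy (2001) from projections to filters.

**Lemma 1.** *If $R$ is self-adjoint and $0\le R\le I$, then*
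$$\|(I-R)W-V\|^2+\tfrac12\langle W,RW\rangle\le\|W-V\|^2+2\langle V,RV\rangle.$$
*If moreover $R=\varphi(L)$ with $\varphi(\sigma)\le\min\{1,\lambda/\sigma\}$, then $\langle V,RV\rangle\le\lambda^\beta$.*

*Proof.* Let $a=W-V$. Expanding both sides verifies the identity
$$\|(I-R)a-RV\|^2=\|a\|^2-\langle a,Ra\rangle+\langle V,RV\rangle-\langle W,R(I-R)W\rangle.$$
Drop the last term and add $\frac12\langle W,RW\rangle\le\langle a,Ra\rangle+\langle V,RV\rangle$. The second claim follows from $\sigma^\beta\varphi(\sigma)\le\lambda^\beta$ and $\|V\|_\beta\le1$. ∎

The next lemma combines the usual expansion of averaged SGD (Bach and Moulines, 2013; Neu and Rosasco, 2018) with the loss bound of Cesa-Bianchi et al. (1996).

**Lemma 2.** *Let $\gamma=1/3$ and $R=\frac1n\sum_{i<n}(I-\gamma L)^i$. Then*
$$\mathbb E\bar f=(I-R)W,\qquad \mathbb E\|\bar f-\mathbb E\bar f\|^2\le\tfrac12\mathcal A_{3/n}.$$

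*Proof.* Since $x_i$ is independent of $f_{i-1}$, we have $W-\mathbb Ef_i=(I-\gamma L)^iW$. This gives the mean.

Let $\Sigma=\mathbb E[k_x\otimes k_x]$ act on $\mathcal H$, so that $\|f\|=\|\Sigma^{1/2}f\|_{\mathcal H}$. Put
$$e_i=W(x_i)-f_{i-1}(x_i),\qquad \xi_i=e_ik_{x_i}-\mathbb E[e_ik_{x_i}\mid x_1,\dots,x_{i-1}].$$
Then $f_i-\mathbb Ef_i=(I-\gamma\Sigma)(f_{i-1}-\mathbb Ef_{i-1})+\gamma\xi_i$. Hence
$$\bar f-\mathbb E\bar f=\frac1n\sum_{j=1}^{n-1}G_{n-j}\xi_j,\qquad G_m=\gamma\sum_{i<m}(I-\gamma\Sigma)^i.$$
We have $0\le G_m\le\gamma nI$ and $0\le\Sigma G_m\le I$, so $\Sigma G_m^2\le\gamma nI$. The $\xi_j$ are martingale differences with $\mathbb E\|\xi_j\|_{\mathcal H}^2\le\mathbb Ee_j^2$. Therefore
$$\mathbb E\|\bar f-\mathbb E\bar f\|^2\le\frac\gamma n\sum_{j=1}^n\mathbb Ee_j^2.\tag{7}$$

Fix $f\in\mathcal H$ and put $d_i=W(x_i)-f(x_i)$. Then
$$\|f_i-f\|_{\mathcal H}^2-\|f_{i-1}-f\|_{\mathcal H}^2\le2\gamma e_i(d_i-e_i)+\gamma^2e_i^2\le\gamma d_i^2-\gamma(1-\gamma)e_i^2.$$
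Sum over $i$, take expectations and minimize over $f$. This gives $\frac1n\sum_j\mathbb Ee_j^2\le\mathcal A_{1/(\gamma n)}/(1-\gamma)$. Insert this bound in (7). ∎

The first bound of the last lemma is a known type of leave-one-out estimate (Zhang, 2003; Mourtada and Rosasco, 2022). The second controls the bias.

**Lemma 3.** *With $\delta=1/(n\lambda)$,*
$$\mathbb E\|\hat f-f_\lambda\|^2\le(4\delta+4\delta^2)\mathcal A_\lambda,\qquad \|\mathbb E\hat f-f_\lambda\|^2\le4\delta^2\mathcal A_\lambda.$$

*Proof.* Let $f^-$ minimize (3) with the term $i=1$ removed. Put $\Delta=\hat f-f^-$, $e=W(x_1)-\hat f(x_1)$ and $s^2=\mathbb Ee^2$. The normal equations give
$$\Delta=e\Big(n\lambda I+\sum_{i\ge2}k_{x_i}\otimes k_{x_i}\Big)^{-1}k_{x_1},\qquad\text{so}\qquad\|\Delta\|_\infty\le\delta|e|.$$
Comparing $\hat f$ with $f_\lambda$ in (3) and using symmetry, we obtain $s^2+\lambda\mathbb E\|\hat f\|_{\mathcal H}^2\le\mathcal A_\lambda$.

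Since $f^-$ is independent of $x_1$,
$$\mathbb E\|W-f^-\|^2=\mathbb E(e+\Delta(x_1))^2\le(1+\delta)^2s^2.$$
The triangle inequality then gives $\mathbb E\|W-\hat f\|^2\le(1+2\delta)^2s^2$. Thus the expected population objective at $\hat f$ is at most $(1+2\delta)^2\mathcal A_\lambda$. That objective exceeds its minimum by at least $\|\hat f-f_\lambda\|^2$, which proves the first bound.

The normal equations and symmetry also give $\lambda\mathbb E\hat f=\mathbb E[ek_{x_1}]=L\bar e$, where $\bar e(x)=\mathbb E[e\mid x_1=x]$. By the independence of $f^-$ and $x_1$,
$$\bar e=W-\mathbb E\hat f+\psi,\qquad\psi(x)=\mathbb E\Delta(x)-\mathbb E[\Delta(x_1)\mid x_1=x].$$
Here $\|\psi\|\le2\delta s$. It follows that $\mathbb E\hat f-f_\lambda=(L+\lambda)^{-1}L\psi$, which proves the second bound. ∎

## B Technical Details on Section 4

### B.1 Proof of Proposition 1

For SGD, put $\lambda=3/n$. The operator in Lemma 2 is $R=\varphi(L)$, where
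$$\varphi(\sigma)=\frac{1-(1-\sigma/3)^n}{n\sigma/3},\qquad\varphi(0)=1.$$
Since $(1-x)^n\le1/(1+nx)$ on $[0,1]$,
$$\frac\lambda{\lambda+\sigma}\le\varphi(\sigma)\le\min\{1,\lambda/\sigma\}.$$
The variance in Lemma 2 is therefore at most $\frac12\langle W,RW\rangle$. Add the squared bias and apply Lemma 1 to obtain (5).

For KRR, let $\delta=1/(n\lambda)\le1/10$ and $\tau=100\delta^2$. By Lemma 3,
$$\begin{aligned}\mathbb E\|\hat f-V\|^2&=\|f_\lambda-V\|^2+2\langle f_\lambda-V,\mathbb E\hat f-f_\lambda\rangle+\mathbb E\|\hat f-f_\lambda\|^2\\&\le(1+\tau)\|f_\lambda-V\|^2+\big(4\delta^2/\tau+4\delta+4\delta^2\big)\mathcal A_\lambda.\end{aligned}$$
The last coefficient is at most $0.48$. Lemma 1 with $R=R_\lambda$ now gives (6). ∎

### B.2 Proof of Proposition 2

Condition on $\widehat W_{t+1}$ and put $g=\widehat W_{t+1}-V_{t+1}$. Write $\operatorname{Var}_xf$ for the variance of $f(\pi_t(x,Z_{t+1}))$. Taking a maximum with $C_t(x)$ is 1-Lipschitz, so
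$$e^{2r}\,\mathbb E(W_t^*(x)-V_t(x))^2\le(Q_tg(x))^2+\frac1M\operatorname{Var}_x(V_{t+1}+g).$$
Young's inequality gives
$$\operatorname{Var}_x(V_{t+1}+g)\le\frac M{M-1}\operatorname{Var}_xV_{t+1}+M\operatorname{Var}_xg.$$
The preceding bound is thus at most $Q_t(g^2)(x)+\operatorname{Var}_xV_{t+1}/(M-1)$. Integration against $\mu_t$ proves the first claim.

The variables $U_t=1-e^{-rt}V_t(X_t)$ lie in $[0,1]$ and satisfy $\mathbb E[U_{t+1}\mid X_t]\ge U_t$. Hence
$$e^{-2r(t+1)}\sigma_t^2=\mathbb EU_{t+1}^2-\mathbb E\big(\mathbb E[U_{t+1}\mid X_t]\big)^2\le\mathbb EU_{t+1}^2-\mathbb EU_t^2.$$
Summing over $t$ proves the second claim. ∎

## C Technical Details on Section 5

### C.1 Proof of Theorem 2

**Step 1: The option.** Set
$$q=\frac1T,\qquad J=\lceil\tfrac12\log_2T\rceil,\qquad p=\frac1{(2+q)(J+2)}.$$
For $T\ge32$ we have $p\ge1/T$ and $\sqrt T\le2^J<2\sqrt T\le T$. The assumption $n\ge T^{5/\beta}$ then gives
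$$(np/2^J)^\beta\ge T^3,\qquad\epsilon:=\frac3{np}\le3T^{-4}.\tag{8}$$

The state space consists of $J+2$ disjoint blocks, indexed by $j\in\{0,\dots,J,\infty\}$. Write $\bar\jmath=\min\{j,J\}$. Block $j$ contains a state $o$, an exercise state $\star$, and a set $F$ of $D=\lceil np/2^{\bar\jmath}\rceil$ further states. We suppress the block index where possible.

Let $P=\{o\}\cup F$. Let $\nu$ put mass $1/2$ on $o$ and spread mass $1/2$ uniformly over $F$. From $o$ and from $\star$, the next state has law $\nu$. From a state of $F$, it is $\star$ with probability $q$ and otherwise has law $\nu$. We start the chain from the stationary law
$$\mu(o)=p,\qquad\mu(a)=p/D\quad(a\in F),\qquad\mu(\star)=qp.$$

The payoff at every date is $u=u_j$ at $\star$ and zero elsewhere in the block, and $r=0$. The kernel is
$$k(x,x')=\tfrac12\big(1+\mathbf 1\{x=x'\in F\}\big)\quad(x,x'\in P),\qquad k(\star,\star)=\omega_j.$$
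It vanishes between $P$ and $\star$, and between different blocks. The parameters are
$$\omega_j=1,\qquad pu_j^2=\tfrac1{100}\,2^{(j-J)/2}\,T^2(2^j/n)^\beta\qquad(j\le J),$$
$$\omega_\infty=\frac{2^{J-1}}{nqp},\qquad pu_\infty^2=\tfrac1{100}\,T\,(2^J/n)^\beta.$$
By (8) and $p\ge1/T$, all the $u_j$ and $\omega_j$ are at most one.

**Step 2: The source condition.** Suppose $0\le f\le u$ on a block. On that block,
$$\mathcal T_tf=b\mathbf 1_P+v\mathbf 1_F+u\mathbf 1_\star,\qquad b=\nu(f)\in[0,u],\quad v=q(f(\star)-b),\tag{9}$$
so $|v|\le u/T$.

A function $\alpha\mathbf 1_P+\sum_{a\in F}\eta_a\mathbf 1_a$ has squared $\mathcal H$-norm $2(\alpha^2+\sum_a\eta_a^2)$. Put $m=(n/2^{\bar\jmath})^\beta$. By (2) and (8),
$$\|\mathbf 1_P\|_\beta^2\le2p^{1-\beta}\le2pm/T^2,\qquad\|\mathbf 1_F\|_\beta^2\le p^{1-\beta}(2D)^\beta\le4pm.$$
Also $\|\mathbf 1_\star\|_\beta^2=qp(\omega_jqp)^{-\beta}$. This is at most $pm/T^2$ for $j\le J$, and at most $2pm/T$ for $j=\infty$.

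Squared source norms add over sets between which the kernel vanishes. The squared source norm of (9) is therefore at most $13pu^2m/T^2=0.13\cdot2^{(j-J)/2}$ for $j\le J$, and at most $3pu^2m/T=0.03$ for $j=\infty$. The sum over the blocks is less than one. Taking $f=V_{t+1}$ proves Assumption 3. Step 3 shows that we may also take $f=\widehat W_{t+1}$.

**Step 3: The ridge fit.** The regression separates over the sets $P$ and $\{\star\}$ of the blocks. Put $\ell=2n\lambda$. Let $N_x$ be the number of design points at $x$, and let $Y_x$ be the sum of their labels. With $G=\sum_{a\in F}N_a\ell/(N_a+\ell)$, the normal equations give
$$\hat f(o)=\alpha=\frac{Y_o+\sum_{a\in F}\frac{\ell}{N_a+\ell}Y_a}{N_o+G+\ell},\qquad\hat f(a)=\frac{Y_a+\ell\alpha}{N_a+\ell},\qquad\hat f(\star)=\frac{\omega_jY_\star}{\omega_jN_\star+\ell/2}.\tag{10}$$
They also show that the residuals at the design points in $P$ sum to $\ell\alpha$.

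Each fitted value is a combination of labels with nonnegative weights of sum at most one. By backward induction, $0\le\widehat W_t\le u$ on the block. Hence clipping is inactive, the target at $\star$ equals $u$, and the target on $P$ equals the Monte Carlo average.

**Step 4: The bias of one regression.** Let $\theta(\ell)=\mathbb E\nu(\hat f)\in[0,1]$ when the target is $\mathbf 1_F$. An unbiased fit would give $1/2$. We claim that
$$\frac12-\theta(\ell)\ge\frac{\Gamma(\ell)}6-\epsilon,\qquad\Gamma(\ell)=\mathbb E\frac{\ell}{(N+\ell)(N+\ell+1)},\quad N\sim\operatorname{Bin}(n,p/D).\tag{11}$$

Fit $n+1$ points with the same value of $\ell$, and let the quantities in (10) refer to this fit. Let $e_i$ be its residuals, and let $h_i<1$ be the weight of $y_i$ in $\hat f(x_i)$. By the Sherman–Morrison formula, the residual at $x_i$ of the fit that omits point $i$ is $e_i/(1-h_i)$. Exchangeability gives
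$$2p(n+1)\Big(\frac12-\theta(\ell)\Big)=\mathbb E\sum_{i:\,x_i\in P}\frac{e_i}{1-h_i}\ge\mathbb E\sum_{i:\,x_i\in P}\frac{e_ih_i}{1-h_i},\tag{12}$$
because the residuals in $P$ sum to $\ell\alpha\ge0$.

At $x_i=o$ we have $h_i=1/(N_o+G+\ell)$ and $e_i=-\alpha=-G/(N_o+G+\ell)$. If there are such points, their total contribution to the last sum is
$$-\frac{N_o}{N_o+G+\ell}\cdot\frac G{N_o-1+G+\ell}\ge-1.$$

At $x_i=a\in F$ we have $h_i\ge1/(N_a+\ell)$ and $e_i=(1-\alpha)\ell/(N_a+\ell)$. These points contribute at least $(1-\alpha)\Psi$, where
$$\Psi=\sum_{a:\,N_a\ge1}\frac{N_a\ell}{(N_a+\ell)(N_a+\ell-1)}\le D\le2np.$$
Conditioning on one design point shows that $\mathbb E\Psi=(n+1)p\,\Gamma(\ell)$.

Let $N_F=\sum_{a\in F}N_a$. Since $G\le N_F$, we have $1-\alpha\ge1/3$ unless $N_F>2N_o$. The variable $N_F-2N_o$ has mean $-(n+1)p$ and variance at most $5(n+1)p$. By Chebyshev's inequality, the exceptional event has probability at most $5/((n+1)p)$. The right side of (12) is therefore at least $\frac13(n+1)p\,\Gamma(\ell)-\frac{13}3$, which proves (11).

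Now put $\ell_t=2n\lambda_t$ and partition the dates $1,\dots,T-1$ into
$$I_0=\{t:\ell_t\le1\},\qquad I_j=\{t:2^{j-1}<\ell_t\le2^j\}\quad(1\le j\le J),\qquad I_\infty=\{t:\ell_t>2^J\}.$$
In block $j\le J$ we have $\mathbb EN\le2^j$, and
$$\Gamma(\ell_t)\ge2^{-j}/12\qquad(t\in I_j).\tag{13}$$
For $j\ge1$ this follows from Jensen's inequality. For $j=0$, use $\Gamma(\ell_t)\ge\frac12\mathbb P(N=0)\ge\frac12(1-1/n)^n\ge\frac18$.

In block $\infty$ we have $\mathbb E[\omega_\infty N_\star]=2^{J-1}$. Thus (10) and Jensen's inequality give
$$\mathbb E\widehat W_t(\star)\le u/2\qquad(t\in I_\infty).\tag{14}$$

**Step 5: Accumulation.** Within a block, put
$$b_t=\nu(V_t),\qquad\hat b_t=\mathbb E\nu(\widehat W_t),\qquad\hat s_t=\mathbb E\widehat W_t(\star),\qquad d_t=b_t-\hat b_t,\qquad\theta_t=\theta(\ell_t).$$
By (9), $b_t=b_{t+1}+\frac q2(u-b_{t+1})$, with $b_T=0$. Hence $u/2\le u-b_t\le u$ for all $t$.

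For any $M$, the expected target on $P$ is $\hat b_{t+1}\mathbf 1_P+q(\hat s_{t+1}-\hat b_{t+1})\mathbf 1_F$. The fit is linear in the target, the design is independent of the target, and the fit to $\mathbf 1_P$ is at most one. Therefore
$$\hat b_t\le\hat b_{t+1}+q\theta_t(\hat s_{t+1}-\hat b_{t+1}).$$
Subtracting, we obtain
$$d_t\ge(1-q\theta_t)d_{t+1}+qB_t,\qquad B_t=(\tfrac12-\theta_t)(u-b_{t+1})+\theta_t(u-\hat s_{t+1}).$$

By (11), $\frac12-\theta_t+\epsilon\ge0$, so
$$B_t+\epsilon u\ge(\tfrac12-\theta_t+\epsilon)\frac u2+\theta_t(u-\hat s_{t+1})\ge0.$$
In block $j\le J$, this is at least $2^{-j}u/144$ when $t\in I_j$, by (11) and (13). In block $\infty$, it is at least $u/4$ when $t+1\in I_\infty$, by (14).

The products $\prod_{s<t}(1-q\theta_s)$ lie in $[1/4,1]$, and $d_T=0$. Unrolling the recursion gives
$$d_0\ge u_j\Big(\frac{2^{-j}|I_j|}{576\,T}-\epsilon\Big)\quad(j\le J),\qquad d_0\ge u_\infty\Big(\frac{|I_\infty|}{16\,T}-\epsilon\Big)\quad(j=\infty).\tag{15}$$

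**Step 6: Conclusion.** For each block, Jensen's inequality gives $\mathcal E_0\ge2p\,d_0^2$. Since $1+\sum_{i\ge0}2^{-i/4}<7.3$ and $7.3\,T/8<T-1$, at least one of the following cases occurs.

*Case 1: $|I_\infty|\ge T/8$.* By (8) and (15), $d_0\ge u_\infty/256$ in block $\infty$. Moreover, $pu_\infty^2\ge T^{1+\beta/2}n^{-\beta}/100$.

*Case 2: $|I_j|\ge2^{(j-J)/4}T/8$ for some $j\le J$.* Put $\zeta=2^{-j+(j-J)/4}\ge2^{-J}$. By (8) and $T\ge32$, we have $\epsilon\le2^{-J}/9216$. Thus (15) gives $d_0\ge u_j\zeta/9216$ in block $j$. Moreover,
$$pu_j^2\zeta^2=\frac{T^2n^{-\beta}}{100}\,2^{-j(1-\beta)-J}\ge\frac{T^2n^{-\beta}}{100}\,2^{J\beta-2J}\ge\frac{T^{1+\beta/2}n^{-\beta}}{400}.$$

In both cases the theorem follows, with an absolute constant $c$. ∎

### C.2 Proof of Theorem 3

Hiding information at unsampled states is a familiar device in offline reinforcement learning (Foster et al., 2022). We combine it with the classical splitting of a secret bit into random shares. We may assume $J\ge1$. Set
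$$D=\lceil n/J^{1/\beta}\rceil,\qquad N=\lceil2n/(DJ)\rceil,\qquad u^2=\tfrac1{16}\min\{1,Jn^{-\beta}\}.$$

**The option.** States are triples $(i,y,s)$, with
$$i\in\{1,\dots,D\},\qquad y\in\{\text{waiting},\text{done},1,\dots,N\},\qquad s\in\{0,1\}.$$
A state is *active* if $y$ is a number. The initial law is uniform on the waiting states. For $1\le j\le J$, period $j$ consists of the dates $(j-1)h+1,\dots,jh$.

At date $(j-1)h$, a waiting state becomes active with probability $1/(J-j+1)$. It then receives a uniform label $y$ and keeps $i$ and $s$. Otherwise, inactive states do not move. At date $t$, an active state $(i,y,s)$ replaces $s$ by $s\oplus\xi_{t,i,y}$, where $\oplus$ is addition modulo 2. If $t$ is the last date of its period, its label also becomes "done". Thus every path is active in exactly one period, chosen uniformly.

Draw independent fair bits $\vartheta_1,\dots,\vartheta_D$. Given these, independently for each $(i,j,y)$, draw the $h$ bits $\xi_{t,i,y}$ of period $j$ uniformly subject to having parity $\vartheta_i$.

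Let $r=0$, $C_t=0$ for $t<T$, and $C_T(i,y,s)=us$. Then $0\le V_t\le u$ and
$$V_0(i,\text{waiting},s)=u\,(s\oplus\vartheta_i).$$
At every date, $s$ is uniform and independent of $(i,y)$. Hence the laws $\mu_t$ do not depend on the hidden bits.

**The source condition.** Take $k(x,x')=\mathbf 1\{x=x'\}$. Then $\|f\|_\beta^2=\sum_xf(x)^2\mu_t(x)^{1-\beta}$, where the sum is over the support of $\mu_t$. There are $4D$ inactive states. There are $2DN$ active states, of total mass at most $1/J$. By Hölder's inequality, every $f$ with $|f|\le u$ satisfies
$$\|f\|_\beta^2\le u^2\Big((4D)^\beta+\frac{(2DNJ)^\beta}J\Big)\le u^2\Big(6D^\beta+\frac{4n^\beta}J\Big)\le u^2\Big(6+\frac{10n^\beta}J\Big)\le1.$$
We used $DNJ\le2n+DJ$ and $D^\beta\le1+n^\beta/J$. Every realization of the option therefore belongs to $\mathcal P(T,\beta)$.

**The information in the data.** The only hidden bits revealed are those $\xi_{t,i,y}$ for which a design point at date $t$ has first two coordinates $(i,y)$. Each bit is revealed with probability at most $n/(DJN)\le1/2$, independently across dates.

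Fix $i$. There are $JN\le2n/D+J\le3T^{1/\beta}$ pairs $(j,y)$. The probability that all $h$ bits are revealed for at least one such pair is at most $3T^{1/\beta}2^{-h}\le1/2$.

Otherwise, the revealed bits are independent of $\vartheta_i$, since any proper subset of bits with a prescribed parity is uniform. The posterior variance of $V_0(i,\text{waiting},s)$ is then $u^2/4$. The Bayes risk is thus at least $u^2/8$, which proves the theorem. ∎

### C.3 Proofs of Proposition 3 and Corollary 1

*Proof of Proposition 3.* Put $\ell=4n\lambda$, $w=\ell/(1+\ell)=1-\delta$ and $\rho=1+\delta/2$. Let $D=4n^4$. The chain starts uniformly on $\{0,1\}\times\{1,\dots,D\}$ and moves deterministically from $(i,a)$ to $(1-i,a)$. Let
$$\phi(0,a)=1,\qquad\phi(1,a)=\rho,\qquad k(x,x')=\tfrac14\big(\phi(x)\phi(x')+\mathbf 1\{x=x'=(1,a)\text{ for some }a\}\big).$$
The payoff is the constant $u=1/(3n^2)$, so $V_t\equiv u$.

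A function $\alpha\phi+\sum_a\eta_a\mathbf 1_{(1,a)}$ has squared $\mathcal H$-norm $4(\alpha^2+\sum_a\eta_a^2)$. Hence $\|\mathbf 1\|_{\mathcal H}^2\le4+D\le9n^4$, and (2) gives Assumption 3.

At a given date, let $N_0$ and $N_1$ count the design points with first coordinate 0 and 1. Consider the event that all $nT$ design points have distinct second coordinates and that $N_0\ge(1-\delta/8)n/2$ at every date. By a union bound and Hoeffding's inequality, it fails with probability at most
$$\frac18+ne^{-n\delta^2/128}\le\frac18+ne^{-n^{1/3}/128}\le\frac14$$
for $n\ge n_0$. We work on this event.

Minimizing over the coefficients $\eta_a$ in (3) leaves a ridge regression for the coefficient $\alpha_t$ of $\phi$. It has penalty $\ell\alpha_t^2$, weight 1 on points of type 0, and weight $w$ on points of type 1. The unclipped fit equals $\alpha_t\phi$ except at design points of type 1.

Put $a_T=2u/3$ and $a_t=\min\{\alpha_t,2/3\}$ for $t<T$. A successor of a design point at date $t$ is not a design point at date $t+1$, and $\phi\le3/2$. Hence $\widehat W_{t+1}\ge a_{t+1}\phi$ at these successors. The labels at date $t$ are thus at least $e^{-r}\rho a_{t+1}$ for type 0 and $e^{-r}a_{t+1}$ for type 1. It follows that $\alpha_t\ge e^{-r}g\,a_{t+1}$, where
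$$g=\frac{\rho(N_0+wN_1)}{N_0+w\rho^2N_1+\ell}=1+\frac{\frac\delta2(N_0-w\rho N_1)-\ell}{N_0+w\rho^2N_1+\ell}.$$

Since $w\rho\le1-\delta/2$, we have $N_0-w\rho N_1\ge n\delta/8$. Also $\ell\le1/\delta\le n\delta^2/32$ and $w\rho^2\le1$. Therefore $g\ge1+\delta^2/64\ge e^{\delta^2/65}$. Using $r\le\delta^2/130$ and iterating,
$$a_0\ge\tfrac23\min\{1,\,ue^{T\delta^2/130}\}\ge\tfrac29.$$
So $\widehat W_0\ge2/9$ on the states of type 0, which have mass $1/2$. Thus $\mathcal E_0\ge\frac38(\frac29-u)^2\ge\frac1{100}$. ∎

*Proof of Corollary 1.* The two convergence claims follow from Theorem 1. For the converse, we distinguish two cases.

If $\lambda<T^{-1/\beta}$, the lower bound on $T$ gives $1/\delta\le1+n^{\beta/(2+\beta)}/260$. This is at most $2n^{\beta/(2+\beta)}$, and at most $n^{1/3}/4$ for $n\ge n_0$. Hence $T\delta^2\ge260\log n$ and $n\delta^3\ge32$. Proposition 3 applies with $r=0$.

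If $\lambda\ge T^{-1/\beta}$, take i.i.d. states in $\{o,\star\}$ with $\mu(\star)=q=1/T$, payoff $\frac12\mathbf 1_\star$ and $r=0$. Use the diagonal kernel with $k(o,o)=1$ and $k(\star,\star)=T^{1-1/\beta}$. The eigenvalue of $L$ at $\star$ is $T^{-1/\beta}$, so $\|V_t\|_\beta^2\le\frac14(1+qT)\le1$.

Ridge regression shrinks the target at each state towards zero, so $0\le\widehat W_t\le1/2$. Since the eigenvalue at $\star$ is at most $\lambda$, Jensen's inequality gives $\mathbb E\widehat W_t(\star)\le1/4$ for $t<T$, as in (14). Also $\mathbb E\widehat W_t(o)\le\mathbb E\mu(\widehat W_{t+1})$.

Consequently $d_t=\mathbb E\mu(V_t-\widehat W_t)$ satisfies $d_t\ge(1-q)d_{t+1}+q/4$, with $d_T=0$. Therefore $d_0\ge(1-e^{-1})/4$, and $\mathcal E_0\ge d_0^2\ge1/100$. ∎
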